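\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\Dt}{\tilde{\mathbf{D}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ws}{\mathbf{w}^\star}
\newcommand{\res}{\|\nabla L(\mathbf{w}^-,\mathcal{D}')\|}

\title{A Short Proof of the Certified Graph Unlearning Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on a graph may be asked to forget the features of a node, an edge, or a whole node. Chien, Pan and Milenkovic answer such requests with one Newton step. Their main result bounds the gradient residual of this step for simple graph convolutions (SGC) and generalized PageRank (GPR) models. Their proof treats the requests separately and relies on entrywise estimates for differences of matrix powers. We give one elementary proof of all the bounds, based on the fact that an average does not change when it is padded with copies of itself. Summing this identity over the nodes shows that the degree-weighted distance between the old and new embeddings grows by at most $4$ per deleted edge and propagation step. The assumptions are unchanged. Every bound improves by a factor of at least $2$, the edge bound improves by a factor of $8$, and mixed batches of requests need no further argument.
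\end{abstract}

\section{Introduction}\label{sec:intro}
When a user withdraws data from a training set, the models fitted to that set have to be corrected too. \emph{Machine unlearning}~\cite{cao} seeks corrections that cost less than retraining. For regularized linear models, Guo et al.~\cite{guo} proposed a single Newton step on the remaining data. The quality of the step is measured by the \emph{gradient residual}, the gradient of the new loss at the corrected model, which vanishes exactly when the correction agrees with retraining.

On a graph, features are averaged over neighborhoods before they reach the classifier, so one deletion can move the embedding of every training node. Chien, Pan and Milenkovic~\cite{cgu} showed that the residual norm is nevertheless $O(1/m)$ for $m$ training nodes. Apart from constants of the loss, their bounds involve only the number of propagation steps and the degree of the deleted node. The result has four parts, Theorems 4.3--4.6 of~\cite{cgu}: node feature, edge and node unlearning for SGC, and node feature unlearning for GPR. The four proofs use seven lemmas and a proposition. Most of the effort goes into expanding $\bP^K-(\bP')^K$, where $\bP$ and $\bP'$ are the old and new propagation matrices, and working out the entries of $|\bP-\bP'|$ case by case.

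We show that this computation can be avoided. Our contributions are the following. First, we replace it by one identity between neighborhood averages, equation~\eqref{eq:pad}, and a double count. Second, we deduce a single theorem that contains all four results, with the same update and the same assumptions. Third, that theorem has smaller constants and allows features, edges and nodes to be removed together. The complete proof is in Appendices~\ref{apx:thm} and~\ref{apx:lemma}. It uses only elementary calculus and linear algebra.

\section{Related Works}\label{sec:related}
\textbf{Certified removal on graphs.} The framework and the bounds that we reprove are due to~\cite{cgu}; see also the conference version~\cite{iclr}. Wu et al.~\cite{ceu} study batch edge removal. Yi and Wei~\cite{scalegun} treat all three requests for approximate, symmetrically normalized propagation. They shorten the comparison of embeddings by means of the invariants of a push algorithm, and they reduce node removal to the removal of the incident edges. We use that reduction too. Their bounds depend on the feature dimension and are of order $m^{-1/2}$, so they do not recover those of~\cite{cgu}. Other work bounds parameter distances through the number of affected nodes~\cite{idea}, removes feature coordinates from all nodes~\cite{kose}, or unlearns exactly in closed-form models~\cite{gaur}. We know of no earlier proof of the bounds of~\cite{cgu} other than that of their authors.

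The optimization half of our proof is not new. It combines the textbook error estimate for a Newton step~\cite[Section 9.5.3]{boyd}, the bound on the minimizer from~\cite{guo}, and the splitting of the gradient difference from~\cite{cgu}. We prove each of these. The simplification lies in the graph half.

\textbf{Sensitivity of graph diffusion.} It is standard that a random walk operator is nonexpansive in the degree-weighted $\ell_1$ norm, and~\cite{cgu} uses this fact in the form of column stochasticity. The argument closest in shape to ours is that of Wei, Chien and Li~\cite{wei} for differentially private diffusion. They track the $\ell_1$ distance between clipped diffusions on adjacent graphs as a contraction plus a one-step error, and they estimate the error by separating the common and private neighbors of the two endpoints. Our identity gives the nonexpansion and the one-step error together, for any set of deleted edges and without cases. It is a rearrangement of the familiar rule for updating a mean. Related local corrections are used to maintain personalized PageRank on changing graphs~\cite{zhang}.

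\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} Let $\mathbf{A}$ be the adjacency matrix of a simple undirected graph on $[n]$. Put $\At=\mathbf{A}+\mathbf{I}$, let $\Dt$ be its degree matrix, and let $\bP=\Dt^{-1}\At$. We write $N_i$ for the set consisting of $i$ and its neighbors, and $d_i=|N_i|=\Dt_{ii}$. Node $i$ has a label $y_i$ and a feature vector $\bx_i$, the $i$th row of $\bX\in\mathbb{R}^{n\times F}$. All vectors are treated as columns, and $\|\cdot\|$ is the Euclidean norm. The $i$th row $\bx_{i,k}$ of $\bP^k\bX$ is obtained by repeated averaging:
\begin{equation}\label{eq:avg}
\bx_{i,0}=\bx_i,\qquad \bx_{i,k+1}=\frac1{d_i}\sum_{j\in N_i}\bx_{j,k}.
\end{equation}
A dataset $\cD$ consists of the graph, the features, and the labels of the training set $T=[m]$.

\textbf{Removal requests.} A \emph{request $(U,r,s)$} turns $\cD$ into a dataset $\cD'$ as follows. It sets the features of the nodes in $U\subseteq[n]$ to zero. It deletes $r$ edges, keeping all self-loops. Finally, it shrinks the training set to a nonempty set $T'\subseteq T\setminus U$ of size $m-s$. Quantities computed from $\cD'$ carry a prime, as in $N_i'$, $d_i'$ and $\bx'_{i,k}$.

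\section{Certified Graph Unlearning}\label{sec:cgu}
We state one bound for a general request and then specialize it to the scenarios of~\cite{cgu}.

\subsection{Unlearning SGC and GPR models}
Fix $K\ge0$. The embedding of node $i$ in SGC~\cite{sgc} and in the GPR model of~\cite{cgu} is, respectively,
\[
\bz_i=\bx_{i,K}\qquad\text{and}\qquad \bz_i=\frac1{K+1}\,(\bx_{i,0},\dots,\bx_{i,K}),
\]
where the parentheses denote concatenation. For $\lambda>0$, the trained model $\ws$ is the minimizer of
\[
L(\bw,\cD)=\sum_{i\in T}\Big(\ell(\bw^\top\bz_i,y_i)+\frac\lambda2\|\bw\|^2\Big).
\]
The loss $\ell$ is convex in its first argument, and $\ell',\ell''$ denote derivatives in that argument. With $\bH_{\bw}=\nabla^2L(\bw,\cD')$, the unlearning update of~\cite{cgu} is
\[
\bw^-=\ws+\bH_{\ws}^{-1}\Delta,\qquad \Delta=\nabla L(\ws,\cD)-\nabla L(\ws,\cD').
\]
For $t\in[0,1]$ we put $\bw_t=\ws+t\bH_{\ws}^{-1}\Delta$. Our hypotheses are those of~\cite[Assumption 4.2]{cgu}.

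\begin{assumption}\label{asp}
For all $i$ and $\bw$: (1) $\|\ell'(\bw^\top\bz_i,y_i)\,\bz_i\|\le c$; (2) $\ell''(\cdot,y_i)$ is $\gamma_2$-Lipschitz; (3) $\|\bx_i\|\le1$; (4) $\ell'(\cdot,y_i)$ is $\gamma_1$-Lipschitz; (5) $|\ell'(\cdot,y_i)|\le c_1$.
\end{assumption}

Throughout, we abbreviate $\kappa=c\gamma_1+c_1\lambda$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold for SGC or GPR embeddings. Given a request $(U,r,s)$, put
\[
B=2Kr+\frac12\sum_{u\in U}d_u .
\]
Then there is an $\eta\in[0,1]$ such that
\begin{equation}\label{eq:main}
\res=\|(\bH_{\bw_\eta}-\bH_{\ws})\bH_{\ws}^{-1}\Delta\|\le\frac{\gamma_2\,(2c\lambda s+\kappa B)^2}{2\lambda^4(m-s)} .
\end{equation}
\end{theorem}

The idea of the proof is as follows. The residual of a Newton step is at most quadratic in $\|\Delta\|$, and $\|\Delta\|$ is controlled by the total movement $\sum_{i\in T'}\|\bz_i-\bz_i'\|$ of the embeddings. The obstacle to bounding this movement is that the old and new averages at node $i$ have different denominators, $d_i$ and $d_i'$. We remove it by letting the new average stand in for each lost neighbor. This does not change the new average, and now both averages have $d_i$ terms, which can be compared one by one. A surviving edge passes on a discrepancy that is already present, while a deleted edge contributes at most $2$ at each end. Hence the degree-weighted total discrepancy grows by at most $4r$ per step.

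In each corollary below, the first upper bound is~\eqref{eq:main} and the second is the bound stated in~\cite{cgu}. The equality in~\eqref{eq:main}, which is also part of their statements, holds in every case. As in~\cite{cgu}, the unlearned node is node $m$, and $m\ge2$ whenever a label is removed.

\subsection{Node feature unlearning for SGC}
Erasing the features and the label of node $m$ is the request $(\{m\},0,1)$, for which $B=d_m/2$.

\begin{corollary}[Contains Theorem 4.3 of~\cite{cgu}]\label{cor:feat}
Under Assumption~\ref{asp}, node feature unlearning satisfies
\[
\res\le\frac{\gamma_2(2c\lambda+\kappa d_m/2)^2}{2\lambda^4(m-1)}\le\frac{\gamma_2(2c\lambda+\kappa d_m)^2}{\lambda^4(m-1)} .
\]
\end{corollary}

For a node $u$ outside the training set, one uses the request $(\{u\},0,0)$ instead.

\subsection{Edge and node unlearning for SGC, and the GPR case}\label{sec:node}
\textbf{Edge unlearning.} Deleting one edge is the request $(\emptyset,1,0)$, whether or not its endpoints are training nodes. Here $B=2K$.

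\begin{corollary}[Contains Theorem 4.4 of~\cite{cgu}]\label{cor:edge}
Under Assumption~\ref{asp}, edge unlearning satisfies
\[
\res\le\frac{2\gamma_2K^2\kappa^2}{\lambda^4m}\le\frac{16\gamma_2K^2\kappa^2}{\lambda^4m} .
\]
\end{corollary}

\textbf{Node unlearning.} In this scenario node $m$ loses its label, its $d_m-1$ edges, its self-loop and its features. Once the edges are gone, the recursion~\eqref{eq:avg} for the other nodes never refers to node $m$. Once the label is gone, $\bz_m'$ does not occur in the loss. Erasing the self-loop and the features therefore has no further effect on the function $L(\cdot,\cD')$, and so none on $\Delta$, $\bH_{\bw}$ or $\bw^-$. We may thus apply Theorem~\ref{thm:main} to the request $(\emptyset,d_m-1,1)$, for which $B=K(2d_m-2)$.

\begin{corollary}[Contains Theorem 4.5 of~\cite{cgu}]\label{cor:node}
Under Assumption~\ref{asp}, node unlearning satisfies
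\[
\res\le\frac{\gamma_2\big(2c\lambda+K\kappa(2d_m-2)\big)^2}{2\lambda^4(m-1)}\le\frac{\gamma_2\big(2c\lambda+K\kappa(2d_m-1)\big)^2}{\lambda^4(m-1)} .
\]
\end{corollary}

\textbf{GPR-based models.} Theorem~\ref{thm:main} applies to both embeddings, so all three corollaries hold for GPR as written. Corollary~\ref{cor:feat} then contains Theorem 4.6 of~\cite{cgu}, and the other two give the extensions indicated in the remark after its proof.

\section{Practical Aspects of Certified Graph Unlearning}\label{sec:practical}
\textbf{Batch unlearning.} The reduction of Section~\ref{sec:node} applies to each node of a deleted set. Hence~\eqref{eq:main} covers any mixed batch that leaves at least one training node. One takes $r$ to be the number of edges lost, including those at deleted nodes, and $s$ to be the number of labels lost. The set $U$ consists of the surviving nodes whose features and labels are erased.

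\textbf{Training with noise.} To mask the residual,~\cite{guo,cgu} train on $L_{\bb}(\bw,\cD)=L(\bw,\cD)+\bb^\top\bw$ with a random $\bb$. Theorem~\ref{thm:main}, like the four theorems it contains, is stated for $L$. If $\ws$ minimizes $L_{\bb}$ instead, the only estimate in the proof that changes is the one for $\ws$, which becomes $\lambda\|\ws\|\le c+\|\bb\|/m$. So~\eqref{eq:main} holds for $\|\nabla L_{\bb}(\bw^-,\cD')\|$ with $c+\|\bb\|/m$ in place of $c$, also inside $\kappa$. The conversion of a noise-independent residual bound into an $(\epsilon,\delta)$ guarantee is a separate statement, which~\cite{cgu} quotes from~\cite{guo}. We neither use nor reprove it.

\section{Conclusion}
The gradient residual bounds of certified graph unlearning are instances of a single inequality. Its graph-theoretic content is one comparison of two averages, summed over the nodes, and it requires no expansion of matrix powers and no separate estimate for each type of request.

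\appendix
\section{Appendix}

\subsection{Limitations}
As in~\cite{cgu}, the graph is undirected, the propagation is row-normalized, and only the final linear layer is trained. The proof uses the first property for the double count and the second to keep the embeddings in the unit ball. The bounds remain worst-case bounds, and we do not claim that their dependence on $\lambda$ is optimal.

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:thm}
All that we need to know about the graph is the following lemma, proved in Appendix~\ref{apx:lemma}.

\begin{lemma}\label{lma}
In the setting of Theorem~\ref{thm:main}, all $\bz_i$ and $\bz_i'$ have norm at most $1$, and $\sum_{i\in T'}\|\bz_i-\bz_i'\|\le B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound $\Delta$. Let $a_i=\ell'((\ws)^\top\bz_i,y_i)$ and $a_i'=\ell'((\ws)^\top\bz_i',y_i)$. Optimality of $\ws$ gives $\lambda m\ws=-\sum_{i\in T}a_i\bz_i$, so $\lambda\|\ws\|\le c$ by Assumption~\ref{asp}(1). By definition,
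\[
\Delta=\sum_{i\in T\setminus T'}(a_i\bz_i+\lambda\ws)+\sum_{i\in T'}\big((a_i-a_i')\bz_i+a_i'(\bz_i-\bz_i')\big).
\]
Each of the $s$ terms in the first sum has norm at most $2c$. In the second sum, parts (4) and (5) of the assumption give $|a_i-a_i'|\le(c\gamma_1/\lambda)\|\bz_i-\bz_i'\|$ and $|a_i'|\le c_1$. By Lemma~\ref{lma},
\begin{equation}\label{eq:delta}
\|\Delta\|\le2cs+\Big(\frac{c\gamma_1}{\lambda}+c_1\Big)B=\frac{2c\lambda s+\kappa B}{\lambda}.
\end{equation}

Now let $m'=m-s$ and $\bv=\bH_{\ws}^{-1}\Delta$. The Hessian is
\[
\bH_{\bw}=\lambda m'\mathbf{I}+\sum_{i\in T'}\ell''(\bw^\top\bz_i',y_i)\,\bz_i'(\bz_i')^\top .
\]
Since $\ell''\ge0$, we have $\|\bv\|\le\|\Delta\|/(\lambda m')$. Since $\ell''$ is $\gamma_2$-Lipschitz and $\|\bz_i'\|\le1$, the function $\varphi(t)=\|(\bH_{\bw_t}-\bH_{\ws})\bv\|$ is continuous on $[0,1]$ and satisfies $\varphi(t)\le\gamma_2m't\|\bv\|^2$. As $\nabla L(\ws,\cD')=-\Delta=-\bH_{\ws}\bv$, the fundamental theorem of calculus gives
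\[
\res=\Big\|\int_0^1(\bH_{\bw_t}-\bH_{\ws})\bv\,dt\Big\|\le\int_0^1\varphi(t)\,dt\le\frac{\gamma_2m'\|\bv\|^2}{2}\le\frac{\gamma_2\|\Delta\|^2}{2\lambda^2m'} .
\]
Inserting~\eqref{eq:delta} proves the inequality in~\eqref{eq:main}. The same display places $\res$ between $\varphi(0)=0$ and $\max\varphi$. By the intermediate value theorem it equals $\varphi(\eta)$ for some $\eta\in[0,1]$, which is the equality in~\eqref{eq:main}.
\end{proof}

\textit{Remark.} In~\cite{cgu}, $\eta$ comes from the mean value form of Taylor's theorem applied to the gradient. That form does not hold for vector-valued maps in general. The last step above shows that the equality of norms in their statements is still correct.

\subsection{Proof of Lemma~\ref{lma}}\label{apx:lemma}
\begin{proof}
Averages of vectors in the unit ball stay in it, so all $\bx_{i,k}$ and $\bx'_{i,k}$ have norm at most $1$. Apply~\eqref{eq:avg} in $\cD'$, multiply by $d_i'$, and add one copy of $\bx'_{i,k+1}$ to both sides for each lost neighbor:
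\[
d_i\,\bx'_{i,k+1}=\sum_{j\in N_i'}\bx'_{j,k}+\sum_{j\in N_i\setminus N_i'}\bx'_{i,k+1}.
\]
Subtracting this from $d_i\,\bx_{i,k+1}=\sum_{j\in N_i}\bx_{j,k}$ gives
\begin{equation}\label{eq:pad}
d_i\,(\bx_{i,k+1}-\bx'_{i,k+1})=\sum_{j\in N_i'}(\bx_{j,k}-\bx'_{j,k})+\sum_{j\in N_i\setminus N_i'}(\bx_{j,k}-\bx'_{i,k+1}).
\end{equation}
Put $\Phi_k=\sum_{i=1}^n d_i\|\bx_{i,k}-\bx'_{i,k}\|$. Take norms in~\eqref{eq:pad} and sum over $i$. The graph is undirected, so node $j$ occurs in the first sum for exactly $d_j'\le d_j$ values of $i$. The second sums have $2r$ terms in total, each of norm at most $2$. Hence $\Phi_{k+1}\le\Phi_k+4r$. Since $\Phi_0\le\sum_{u\in U}d_u$, we get $\Phi_k\le2B$ for $0\le k\le K$.

A node $i\in T'$ with $d_i=1$ is isolated and keeps its features, so $\bx_{i,k}=\bx'_{i,k}$. Every other node of $T'$ has $d_i\ge2$. Therefore
\[
\sum_{i\in T'}\|\bx_{i,k}-\bx'_{i,k}\|\le\frac{\Phi_k}{2}\le B\qquad(0\le k\le K).
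\]
For SGC, take $k=K$. For GPR, the norm of a concatenation is at most the sum of the norms of its blocks, so both claims follow by averaging over $k=0,\dots,K$.
\end{proof}

\end{document}
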